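\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\bs}{\bar\sigma}
\newcommand{\vt}{\vartheta}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Gradient-Based Adaptive Stochastic Search Anneals Itself:\\
Convergence with Constant Step Size and Fixed Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{ABSTRACT}
The gradient-based adaptive stochastic search algorithm of Zhou and Hu adds a term $\epsilon I$ to a sample covariance matrix so that the matrix can be inverted. We ask what this term does once the sampling distribution is allowed to concentrate. It turns out to act as a cooling schedule, which makes vanishing step sizes and growing sample sizes unnecessary. We consider independent Gaussian sampling with any fixed number $N\ge2$ of samples per iteration. For every $\epsilon>0$ and every bounded Lipschitz objective, convergence to a non-stationary point has probability zero. For small $\epsilon$, any constant step size, and a weakly concave, possibly non-differentiable objective, the standard deviations decay at a rate between $k^{-1/5}$ and $k^{-1/6}$, and the mean approaches the stationary set outside a vanishing fraction of the iterations. For a smooth objective with nondegenerate critical points, the algorithm converges to a local maximizer with probability one, and we find the exact rate at which it concentrates. With $\epsilon=0$ and a constant step size, convergence to any point has probability zero.

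\section{Introduction}

We study the maximization of a function that may be multimodal and non-differentiable, and that is available only through its values. Model-based algorithms for such problems draw candidate solutions from a parameterized distribution and move the parameter toward the better candidates. Examples are the cross-entropy method \cite{rubinstein}, information-geometric optimization \cite{ollivier}, and the gradient-based adaptive stochastic search (GASS) of Zhou and Hu \cite{zhouhu}. The distribution has to concentrate in order to locate a solution, but if it concentrates too quickly it freezes at a point that is not even stationary. This failure is known as premature convergence \cite{costa,ollivier}.

Zhou and Hu prove that the GASS parameter converges to a limit set of an ordinary differential equation (ODE). Their step sizes tend to zero and their sample sizes tend to infinity. The parameter is kept in a compact set, so the distribution cannot concentrate, and the theorem does not relate the limit to stationary points of the objective. Their experiments use a fixed sample size and step sizes proportional to $k^{-0.05}$, which are nearly constant.

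Later work removes some of these restrictions. Zhou and Bhatnagar \cite{zhoubhat} replace large samples by running averages, using two vanishing step size sequences. Andrieu et al.\ \cite{andrieu} treat very irregular objectives, with exact expectations and a prescribed variance schedule. Fazlyab et al.\ \cite{fazlyab} prove descent for a related exact update, with residual error terms under sampling. Kimura and Akimoto \cite{kimura} allow a constant step size and a full covariance matrix, for infinite samples and convex quadratic costs, and their result on the mean assumes control of a condition number. Finite-sample rates for convex costs are given in \cite{perspective}, where the variance is kept away from zero. Evolution strategies with a fixed population are known to converge on broad classes of objectives when they use an acceptance test \cite{diouane,glasmachers}, and on scaling-invariant objectives without one \cite{toure}.

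This paper examines a part of GASS that was not designed to affect convergence. The algorithm multiplies a gradient estimate by $(\widehat V+\epsilon I)^{-1}$, where $\widehat V$ is the sample covariance of the sufficient statistics and $\epsilon I$ guarantees invertibility. As the distribution concentrates, $\widehat V$ tends to zero, so $\epsilon I$ eventually dominates however small $\epsilon$ is. What does the algorithm do then?

We show that it cools itself at a rate that is slow enough to prevent premature convergence and fast enough to suppress the sampling noise. Two samples per iteration and an arbitrary constant step size suffice. To our knowledge, this is the first almost sure convergence theorem for a variance-adaptive model-based algorithm on a general class of nonconcave objectives that needs no acceptance test and no schedule for the step size, the sample size, or the variance.

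Two earlier results are close in spirit. Mei et al.\ \cite{mei} prove that the softmax gradient bandit algorithm converges with any constant step size. They have finitely many actions and one parameter per action. Arora, Li and Lyu \cite{arora} show that, for a scale-invariant loss, growth of the parameter norm tunes the effective step size. The mean of a Gaussian is a scale-invariant function of its natural parameter, so that mechanism is present here. In our setting the norm also sets the sampling variance, is not monotone, and may grow at different rates in different coordinates. We control it by drift arguments in the style of Lamperti \cite{lamperti}.

Section~\ref{s:form} fixes the setting, and Section~\ref{s:alg} states the algorithm and derives the form of one iteration. Section~\ref{s:conv} contains the convergence theorems. Section~\ref{s:zero} shows that the conclusions fail for $\epsilon=0$, and Section~\ref{s:end} concludes. Proofs are deferred to the Appendix.

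\section{Problem Formulation}\label{s:form}

Consider the problem
\[
\max_{x\in\X}H(x),\qquad \X=[-b,b]^n .
\]
Since Gaussian samples may fall outside $\X$, the function $H$ is defined on all of $\R^n$. A candidate with value $y$ receives a weight proportional to $s(y,\gamma)$, where $s$ is a shape function and $\gamma$ is a sample quantile. The following assumption is in force throughout.

\begin{Assumption}\label{a:basic}\ \\
(i) $H$ is Lipschitz on $\R^n$ and takes values in a compact interval $\mathcal Y$.\\
(ii) $s$ is positive and $C^2$ on $\mathcal Y^2$, and $\kappa(y):=\partial_y\ln s(y,\gamma)|_{\gamma=y}>0$ for all $y\in\mathcal Y$.
\end{Assumption}

Both shape functions proposed in \cite{zhouhu} qualify. They are $s=e^y$ and
$s=(y-H_{lb})/(1+e^{-S_0(y-\gamma)})$ with $H_{lb}<\min\mathcal Y$ and $S_0>0$.

Let $\partial H$ be the Clarke subdifferential \cite{clarke} and $N_\X$ the outer normal cone of $\X$. The set of stationary points is the compact set
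\[
\St=\{x\in\X:\ \partial H(x)\cap N_\X(x)\ne\emptyset\}.
\]

As in the experiments of \cite{zhouhu}, the sampling distribution has independent coordinates $X_i\sim\mathcal N(\mu_i,\sigma_i^2)$. The sufficient statistic is $T(x)=(x_i,x_i^2)_{i\le n}$. The natural parameter is $\theta=(\vt_1,\dots,\vt_n)$, where
\[
\vt_i=(p_i,q_i)=\Big(\frac{\mu_i}{\sigma_i^2},\,-\frac1{2\sigma_i^2}\Big).
\]
For a fixed $q_0>0$ we use the closed convex constraint set
\begin{equation}\label{e:set}
\tilde\Theta=\{\theta:\ q_i\le-q_0,\ |p_i|\le-2bq_i,\ i=1,\dots,n\}.
\end{equation}
It keeps the mean in $\X$ and the variances bounded above. Unlike the compact set in \cite{zhouhu}, it lets the variances tend to zero. Finally, we write
\[
\eta=E_\theta[T(X)],\qquad F(\theta)=E_\theta[H(X)],\qquad g(\theta)=E_\theta[\nabla H(X)],\qquad \bs=\max_i\sigma_i .
\]

\section{Gradient-Based Adaptive Stochastic Search with a Fixed Sample Size}\label{s:alg}

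The algorithm below is Algorithm~1 of \cite{zhouhu} with a fixed sample size, the constraint set (\ref{e:set}), and no stopping rule. The letter $k$ indexes iterations, $i$ and $l$ index coordinates, and $j$ indexes samples. Within one iteration we drop $k$ and mark updated quantities with a prime.

\begin{algorithm}[H]\caption{\textbf{GASS with a fixed sample size}}\label{alg}
\begin{enumerate}
\item \emph{Initialization:} fix $N\ge2$, $\rho\in(0,1)$, $\epsilon>0$, $\theta_0\in\tilde\Theta$, and a bounded sequence of step sizes $\alpha_k>0$. Repeat steps 2--4 for $k=0,1,\dots$
\item \emph{Sampling:} let $x^j_i=\mu_i+\sigma_iz^j_i$ for $j\le N$, with independent standard normal $z_i^j$.
\item \emph{Estimation:} let $\hat\gamma$ be the $\lceil(1-\rho)N\rceil$th smallest of the values $H(x^j)$. Let $w_j\propto s(H(x^j),\hat\gamma)$ with $\sum_jw_j=1$. With $T^j=T(x^j)$ and $\bar T=N^{-1}\sum_jT^j$, put
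\[
\widehat V=\frac1{N-1}\sum_j(T^j-\bar T)(T^j-\bar T)^T,\qquad
\widehat D=(\widehat V+\epsilon I)^{-1}\sum_jw_j(T^j-\eta).
\]
\item \emph{Updating:} let $\theta_{k+1}$ be the Euclidean projection of $\theta_k+\alpha_k\widehat D$ onto $\tilde\Theta$.
\end{enumerate}
\end{algorithm}

\subsection{Derivation}

Let $\Delta_i$ be the $i$th block of the step $\alpha_k\widehat D$. Put
\[
\beta=\frac{\alpha_k}{\epsilon},\quad \tau_i=(1,2\mu_i),\quad e=(0,1),\quad c_i=|\tau_i|^2=1+4\mu_i^2,\quad u_i=|\vt_i|^2=\frac{c_i}{4\sigma_i^4}.
\]
Thus $u_i$ is comparable to $\sigma_i^{-4}$ on $\tilde\Theta$. The first proposition shows that the matrix $\widehat V$ can be absorbed into the weights.

\begin{Proposition}\label{p:form}
Define
\[
\omega_j=w_j-\frac{(T^j-\bar T)^T\widehat D}{N-1},\qquad A_i=\sum_j\omega_jz_i^j,\qquad B_i=\sum_j\omega_j\big((z_i^j)^2-1\big).
\]
Then $\sum_j\omega_j=1$, and
\begin{equation}\label{e:form}
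\Delta_i=\beta(\sigma_iA_i\tau_i+\sigma_i^2B_ie),\qquad u_i'-u_i=-\beta B_i+R_i\quad\text{with }R_i\ge0 .
\end{equation}
\end{Proposition}

We write $\E$, or $\E_k$, for expectation over the current array $z=(z_i^j)$ given the past. A quantity is $O_*(a)$ if its absolute value is at most $Ca(1+|z|)^C$, so that its $m$th conditional moment is $O(a^m)$. In estimates for one iteration, the constants are uniform in $\theta\in\tilde\Theta$ and $k$. They may depend on $\epsilon$ and $\sup_k\alpha_k$ unless stated otherwise. Let
\[
\bar z_i=\frac1N\sum_jz_i^j,\qquad \lambda=\Big(1-\frac1N\Big)\kappa(H(\mu)),\qquad d=\max_j|H(x^j)-H(\mu)| .
\]
The factor $\lambda$ is bounded above and away from zero.

\begin{Proposition}\label{p:mom}
We have $\omega_j=1/N+O_*(\bs)$, and hence $A_i=\bar z_i+O_*(\bs)$ and $B_i=O_*(1)$. Moreover,
\begin{equation}\label{e:stein}
\E A_i=\sigma_i\big(\lambda g_i+O(\bs)\big),\qquad \E B_i=O(\sigma_i).
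\end{equation}
There is also a constant $C_0$, depending only on $s$ and $N$, such that
\begin{align}
|\E A_i-\lambda\sigma_ig_i|&\le C_0(\E d^4)^{1/2}+O(\bs^3),\label{e:A}\\
\Big|\E B_i-\lambda\sigma_i^2\,\partial_{\mu_i}^2F+\frac{2c_i\sigma_i^2}{N\epsilon}\Big|&\le C_0(\E d^4)^{1/2}+O(\bs^3).\label{e:B}
\end{align}
\end{Proposition}

These formulas suggest the following picture, which the next section makes rigorous. The term $2c_i\sigma_i^2/(N\epsilon)$ in (\ref{e:B}) arises because $\widehat V$ and the gradient estimate use the same sample. For small $\epsilon$ it outweighs any bounded convexity of $H$. Then $u_i$ behaves like a random walk with drift at least of order $u_i^{-1/2}$, and by (\ref{e:stein}) its drift is at most of order $u_i^{-1/4}$. So $\sigma_i$ should lie between $k^{-1/5}$ and $k^{-1/6}$. The mean then performs gradient ascent with step sizes of order $\sigma_i^4$. Away from $\St$ it gains at least $k^{-4/5}$ per iteration, while noise and bias cost at most $\bs^5\approx k^{-5/6}$. The gain prevails because $4/5<5/6$.

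\section{Convergence Analysis}\label{s:conv}

We first account for the projection and describe the motion of the mean. The effective step size in coordinate $i$ is $h_i=\beta\lambda c_i\sigma_i^4$.

\begin{Lemma}\label{l:step}
We have $R_i=O_*(\beta\sigma_i^2)$. The new mean $\mu_i'$ is the point of $[-b,b]$ nearest to $\mu_i+\delta_i$, where
\begin{equation}\label{e:delta}
\delta_i=\beta(c_i\sigma_i^3A_i+2\mu_i\sigma_i^4B_i)+O_*(\beta\sigma_i^6),\qquad \E\delta_i=h_i\big(g_i+O(\bs)\big).
\end{equation}
The point $\mu_i+\delta_i$ can pass an endpoint of $[-b,b]$ only if $\mu_i$ is within $C\sigma_i^2$ of that endpoint. If $\mu_i$ is farther than this from both endpoints, then $R_i=|\Delta_i|^2+O_*(\beta\sigma_i^3)$.
\end{Lemma}

The first theorem rules out premature convergence. It holds for every $\epsilon>0$, and it covers the step sizes and the sample size used in the experiments of \cite{zhouhu}.

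\begin{Theorem}\label{t:prem}
Suppose that $t_k:=\alpha_0+\dots+\alpha_k\to\infty$. Then the following hold w.p.1.\\
(i) $\liminf_k t_k^{1/5}\sigma_{k,i}>0$ for every $i$.\\
(ii) If $\bs_k\to0$ and $\mu_k$ converges, then its limit belongs to $\St$.
\end{Theorem}

To prove that the distribution does concentrate, we need two more conditions.

\begin{Assumption}\label{a:weak}\ \\
(i) $H$ is weakly concave, that is, $H(x)-\frac\Lambda2|x|^2$ is concave for some $\Lambda\ge0$.\\
(ii) There is $a_0>0$ such that, for each $i$, $\operatorname{sign}(x_i)\,\partial_iH(x)\le-a_0$ for almost every $x$ in a neighborhood of $\{x\in\X:|x_i|=b\}$.
\end{Assumption}

Condition (i) allows kinks and any number of local maxima. For example, it holds for the minimum of finitely many functions with Lipschitz gradients. Condition (ii) says that the box is not binding, so that $\St$ consists of the interior points with $0\in\partial H(x)$. A binding box constraint can be put in this form by enlarging the box and subtracting an exact penalty, smoothly flattened far away.

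\begin{Lemma}\label{l:ascent}
Under Assumption~\ref{a:weak}(ii), $F(\theta')-F(\theta)=O_*(\bs^3)$ and
\[
\E[F(\theta')]-F(\theta)\ge\sum_ih_ig_i^2-C\bs^5 .
\]
\end{Lemma}

When $\bs_k\approx k^{-1/6}$, neither the loss $\bs_k^5$ nor the variance bound $\bs_k^6$ is summable. We therefore use the following convergence criterion.

\begin{Lemma}\label{l:crit}
Let $Y_k$ be a fixed bounded function of $\theta_k$, with $\E_k|Y_{k+1}-Y_k|^3=O(k^{-3/2})$ w.p.1. Let $Z\subset\R$ be a closed set with empty interior. Consider the event that for every compact interval $\mathcal J$ disjoint from $Z$ there is $a>0$ such that
\[
\E_k[Y_{k+1}-Y_k]\ge ak^{-4/5}\quad\text{for all large $k$ with }Y_k\in\mathcal J .
\]
On this event, $Y_k$ converges w.p.1.
\end{Lemma}

\begin{Theorem}\label{t:main}
Under Assumption~\ref{a:weak} there is $\epsilon_0>0$, depending only on $H,s,n,N$ and $b$, with the following property. For every $\epsilon\in(0,\epsilon_0)$, every constant step size $\alpha_k\equiv\alpha>0$, and every $\theta_0\in\tilde\Theta$, w.p.1:\\
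(i) $\liminf_kk^{1/5}\sigma_{k,i}>0$ and $\limsup_kk^{1/6}\sigma_{k,i}<\infty$ for every $i$.\\
(ii) For every $r>0$, the number of $k\le K$ with $\dist(\mu_k,\St)\ge r$ is $O(K^{29/30})$.\\
(iii) If $H(\St)$ has empty interior, then $H(\mu_k)$ and the sampled values $H(x^j_k)$ converge to a common limit in $H(\St)$.
\end{Theorem}

The condition in (iii) holds if $H$ is $C^n$, by Sard's theorem, or semialgebraic near $\X$ \cite{bolte}. If all stationary points are global maximizers, (iii) gives convergence to the optimal value. No upper bound on $\alpha$ is needed.

\subsection{Convergence to a Local Maximizer and Asymptotic Normality}

For smooth objectives all coordinates cool at the same rate, and the result can be sharpened.

\begin{Assumption}\label{a:morse}
$H$ is $C^3$ with bounded derivatives up to order three, and $\nabla^2H$ is nonsingular at every point of $\St$.
\end{Assumption}

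For $x^*\in\St$, let $J=-\nabla^2H(x^*)$, $\kappa^*=\kappa(H(x^*))$, $c_i^*=1+4(x_i^*)^2$, and
\begin{equation}\label{e:v}
v_i=\frac{6\alpha}{N\epsilon}\left(\frac{\alpha+2}{\epsilon}+\frac{(N-1)\kappa^*J_{ii}}{c_i^*}\right).
\end{equation}
When all $v_i$ are positive, as they are at a local maximizer, put
\[
P=\frac{\alpha(N-1)\kappa^*}{N\epsilon}\diag\big(c_i^*v_i^{-2/3}\big),\qquad
\Gamma=\frac{\alpha^2}{N\epsilon^2}\diag\big((c_i^*)^2/v_i\big).
\]

\begin{Theorem}\label{t:rate}
Suppose that Assumptions~\ref{a:weak} and~\ref{a:morse} hold, $0<\epsilon<\epsilon_0$, and $\alpha_k\equiv\alpha>0$. Then w.p.1 $\mu_k$ converges to a local maximizer $x^*$ of $H$, and
\[
k\sigma_{k,i}^6\to1/v_i,\qquad i=1,\dots,n .
\]
If $H$ has only one local maximizer in $\X$, then $k^{1/6}(\mu_k-x^*)$ converges in distribution to $\mathcal N(0,M)$, where $M$ is the solution of $PJM+MJP=\Gamma$.
\end{Theorem}

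Thus the error in the objective is of order $k^{-1/3}$. This is much slower than the linear rates known for rank-based strategies on scaling-invariant objectives \cite{toure}. The asymptotic normality theorem of \cite{zhouhu} concerns a different situation, in which the parameter converges and the sampling variances stay positive.

\section{The Algorithm without Regularization}\label{s:zero}

If $N\ge2n+1$, then $\widehat V$ is invertible w.p.1, and Algorithm~\ref{alg} can be run with $\epsilon=0$. One can also set $\epsilon=0$ in the ODE of \cite{zhouhu}, which corresponds to exact expectations and infinitesimal steps. For $s=e^y$ this ODE is, in the interior of $\tilde\Theta$,
\begin{equation}\label{e:ode}
\dot\theta=\mathrm{Var}_\theta[T(X)]^{-1}\left(\frac{E_\theta[e^{H(X)}T(X)]}{E_\theta[e^{H(X)}]}-\eta\right).
\end{equation}

\begin{Proposition}\label{p:zero}\ \\
(i) Let $\epsilon=0$, $N\ge2n+1$, and $\alpha_k\equiv\alpha>0$. For every $H$ and $s$ satisfying Assumption~\ref{a:basic}, the probability that $\bs_k\to0$ and $\mu_k$ converges is zero.\\
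(ii) Let $n=2$, and let $H$ be symmetric in its arguments and equal to $2\min(x_1,x_2)$ near $\X$, so that $\St=\{(b,b)\}$. Start (\ref{e:ode}) with mean zero and both standard deviations equal to a sufficiently small $\varsigma_0$. Then the distribution converges to the point mass at $(m,m)$, where $m=2\sqrt\pi\,\varsigma_0+O(\varsigma_0^2)$.
\end{Proposition}

By (i) and Theorem~\ref{t:rate}, the probability of convergence jumps from zero to one when $\epsilon$ becomes positive. Part (ii) is an instance of the familiar premature convergence of natural gradient flows (cf.\ \cite{ollivier}). It shows that small steps and exact expectations cannot replace the regularization, even for a concave piecewise linear problem.

\section{Conclusion}\label{s:end}

We have shown that the term $\epsilon I$ governs the long-run behavior of GASS. It prevents premature convergence for every bounded Lipschitz objective. For weakly concave objectives and small $\epsilon$, it also yields convergence with a constant step size and as few as two samples per iteration.

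The results are asymptotic, and they are limited to independent Gaussian coordinates and smooth shape functions. We do not know whether Theorem~\ref{t:main} holds without weak concavity or for large $\epsilon$. In the non-differentiable case, we also do not know whether the exceptional iterations in Theorem~\ref{t:main}(ii) can be infinitely many.

\appendix
\section{Appendix}

We use two martingale theorems and one property of the Clarke subdifferential.
\begin{itemize}
\item[(M1)] Let $X_k$ be square integrable and determined by iterations $0,\dots,k$, and let $0<a_k\uparrow\infty$. On the event $\sum_k\E_k[X_k^2]/a_k^2<\infty$, we have $\sum_{k\le K}(X_k-\E_kX_k)=o(a_K)$ w.p.1 \cite[Theorem 2.18]{hall}.
\item[(M2)] Let $Y_k$ be a fixed bounded function of $\theta_k$, and let $m_k=\E_k[Y_{k+1}-Y_k]$. On the event $\sum_km_k^-<\infty$, w.p.1 $Y_k$ converges and $\sum_km_k^+<\infty$ \cite{robbins}.
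\item[(G)] If $\mu_k\to x$ and $\bs_k\to0$, then $\dist(g(\theta_k),\partial H(x))\to0$. Indeed, $\nabla H$ is bounded and belongs to $\partial H$ almost everywhere, and $\partial H$ is upper semicontinuous with compact convex values \cite{clarke}.
\end{itemize}
Constants in statements about a sample path may depend on the path.

\begin{proof}[\textbf{Proof of Proposition~\ref{p:form}}]
Since $\sum_j(T^j-\bar T)=0$, we have $\sum_j\omega_j=1$ and
\[
\widehat V\widehat D=\frac1{N-1}\sum_j(T^j-\eta)\,(T^j-\bar T)^T\widehat D .
\]
The definition of $\widehat D$ therefore gives $\epsilon\widehat D=\sum_j\omega_j(T^j-\eta)$. The $i$th block of $T^j-\eta$ is
\begin{equation}\label{e:T}
\sigma_iz_i^j\tau_i+\sigma_i^2\big((z_i^j)^2-1\big)e,
\end{equation}
and the formula for $\Delta_i$ follows. Since $\vt_i\cdot\tau_i=0$ and $\vt_i\cdot e=-1/(2\sigma_i^2)$, we get $2\vt_i\cdot\Delta_i=-\beta B_i$.

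The projection acts on each block separately. Write $\vt_i'=\vt_i+\Delta_i-\zeta_i$. Then $|\zeta_i|\le|\Delta_i|$, and $\zeta_i$ is an outer normal to the constraint set at $\vt_i'$. Since $2\vt_i'$ also satisfies the constraints, $\zeta_i\cdot\vt_i'\le0$. Expanding $|\vt_i+\Delta_i|^2=|\vt_i'+\zeta_i|^2$ gives (\ref{e:form}) with
\begin{equation}\label{e:R}
R_i=|\Delta_i|^2-|\zeta_i|^2-2\zeta_i\cdot\vt_i'\ge0 .\qedhere
\end{equation}
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{p:mom}}]
Let $y_j=H(x^j)$, let $\bar y$ be their average, and let $\kappa=\kappa(H(\mu))$. The function $s(y_j,\gamma)/\sum_{m}s(y_m,\gamma)$ is $C^2$ on $\mathcal Y^{N+1}$. At the point where all arguments equal $H(\mu)$, its value is $1/N$, its derivative in $y_m$ is $\frac\kappa N(1_{\{m=j\}}-\frac1N)$, and its derivative in $\gamma$ is zero. The order statistic $\hat\gamma$ is a Lipschitz function of $(y_1,\dots,y_N)$, and $|\hat\gamma-H(\mu)|\le d$. Hence
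\begin{equation}\label{e:w}
w_j=\frac1N+\frac\kappa N(y_j-\bar y)+r_j,\qquad |r_j|\le Cd^2,
\end{equation}
and $r_j$ has local Lipschitz constant at most $Cd$ in $(y_1,\dots,y_N)$. Here $C$ depends only on $s$ and $N$. Since $H$ is Lipschitz, $d=O_*(\bs)$.

By (\ref{e:T}), $T^j-\eta=O_*(\bs)$ and $\widehat V=O_*(\bs^2)$. Since $\|(\widehat V+\epsilon I)^{-1}\|\le1/\epsilon$, we have $\widehat D=O_*(\bs)$, and so $\omega_j=1/N+O_*(\bs)$. By (\ref{e:form}), the $l$th block of $\widehat D$ is then $\epsilon^{-1}\sigma_l\bar z_l\tau_l+O_*(\bs^2)$. Therefore
\begin{equation}\label{e:omega}
\omega_j-w_j=-\frac1{(N-1)\epsilon}\sum_lc_l\sigma_l^2(z_l^j-\bar z_l)\bar z_l+O_*(\bs^3).
\end{equation}

Next we differentiate with respect to the sample, with $\theta$ fixed. The derivatives of $T^j-\bar T$ and $\widehat D$ are $O_*(1)$ almost everywhere, and both quantities are $O_*(\bs)$. So the derivatives of $\omega_j-w_j$ are $O_*(\bs)$. Together with (\ref{e:w}), this gives
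\[
\frac{\partial\omega_j}{\partial x_i^j}=\frac\lambda N\,\partial_iH(x^j)+O_*(\bs)\quad\text{almost everywhere}.
\]
The function $\omega_j$ is locally Lipschitz with polynomially bounded gradient. Gaussian integration by parts yields
\[
\E A_i=\sigma_i\sum_j\E\Big[\frac{\partial\omega_j}{\partial x_i^j}\Big],\qquad
\E B_i=\sigma_i\sum_j\E\Big[z_i^j\frac{\partial\omega_j}{\partial x_i^j}\Big],
\]
which proves (\ref{e:stein}).

For (\ref{e:A}) and (\ref{e:B}), substitute (\ref{e:w}) and (\ref{e:omega}) into the definitions of $A_i$ and $B_i$. The constant $1/N$ contributes nothing to the expectations. The linear term in (\ref{e:w}) contributes
\[
\lambda\E[y_1z_i^1]=\lambda\sigma_ig_i\quad\text{and}\quad\lambda\E\big[y_1((z_i^1)^2-1)\big]=\lambda\sigma_i^2\partial^2_{\mu_i}F,
\]
respectively. The terms $r_j$ contribute at most $C_0(\E d^4)^{1/2}$, by the Cauchy--Schwarz inequality. The sum in (\ref{e:omega}) is even in $z$, so it contributes nothing to $\E A_i$. Finally,
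\[
\sum_j\E\big[(z_l^j-\bar z_l)\bar z_l((z_i^j)^2-1)\big]=\frac{2(N-1)}N\,1_{\{l=i\}},
\]
so that sum contributes $-2c_i\sigma_i^2/(N\epsilon)$ to $\E B_i$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{l:step}}]
The projection is nonexpansive, so $|\vt_i'-\vt_i|\le|\Delta_i|=O_*(\beta\sigma_i)$. Let
\[
\mathcal E_i=\{q_i\le-q_0-2,\ |\Delta_i|\le1\}.
\]
Outside $\mathcal E_i$, either $\sigma_i$ exceeds a fixed positive constant or $|\Delta_i|>1$. Hence, for each fixed $m$,
\begin{equation}\label{e:bad}
1_{\mathcal E_i^c}=O_*(\sigma_i^m).
\end{equation}
On $\mathcal E_i$ the constraint $q_i\le-q_0$ is inactive at $\vt_i'$, so $\vt_i'$ is the projection of $\vt_i+\Delta_i$ onto the cone $\{|p|\le-2bq\}$. This projection clips the mean to $[-b,b]$ and satisfies $\zeta_i\cdot\vt_i'=0$. Thus $0\le R_i\le|\Delta_i|^2$ on $\mathcal E_i$. In every case (\ref{e:R}) gives $R_i=O_*(\beta/\sigma_i)$, so $R_i1_{\mathcal E_i^c}=O_*(\beta\sigma_i^3)$ by (\ref{e:bad}).

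Any block $\tilde\vt$ with mean $\tilde\mu$ and variance $\tilde\sigma^2$ satisfies
\begin{equation}\label{e:mean}
\tilde\mu-\mu_i=\tilde\sigma^2\,\tau_i\cdot(\tilde\vt-\vt_i).
\end{equation}
On $\mathcal E_i$, define $\delta_i=\tilde\mu-\mu_i$ for $\tilde\vt=\vt_i+\Delta_i$. Here $\tilde\sigma^2=\sigma_i^2+O(\sigma_i^4|\Delta_i|)$. Hence $|\delta_i|\le C\sigma_i^2$, and
\[
\delta_i=\sigma_i^2\,\tau_i\cdot\Delta_i+O_*(\beta\sigma_i^6).
\]
Outside $\mathcal E_i$, define $\delta_i=\mu_i'-\mu_i$. This is $O_*(\beta\sigma_i)$ by (\ref{e:mean}), so the last display remains valid by (\ref{e:bad}). Now (\ref{e:form}) and (\ref{e:stein}) give (\ref{e:delta}).

An endpoint can be passed only on $\mathcal E_i$, where $|\delta_i|\le C\sigma_i^2$. If $\mu_i$ is farther than this from both endpoints, then $\zeta_i=0$ on $\mathcal E_i$, and the last assertion follows.
\end{proof}

The quantities $|q_i|$ and $u_i$ are bounded away from zero and change by $O_*(1)$ in one iteration. On the segment between their old and new values, the ratio to the old value and its reciprocal are therefore both $O_*(1)$. The same holds for $\sigma_i$. We use this below to bound Taylor remainders in terms of the old values.

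\begin{proof}[\textbf{Proof of Theorem~\ref{t:prem}}]
Fix a coordinate $i$, and drop it from $u,\mu,\delta$ and $c$. Since $\alpha_k$ is bounded, $\sum_k\alpha_k^2t_k^{-3/2}<\infty$. We have $u_{k+1}-u_k=O_*(\alpha_k)$, so (M1) with $a_k=t_k$ gives
\begin{equation}\label{e:var}
\sum_{k\le K}|u_{k+1}-u_k|=O(t_K),\qquad u_{K+1}=O(t_K)\qquad\text{w.p.1}.
\end{equation}
Consequently, (M1) with $a_k=t_k$ applies to every sequence $X_k=O_*(\alpha_ku_k^{1/4})$.

(i) By (\ref{e:form}), (\ref{e:stein}) and Lemma~\ref{l:step}, $\E_k[u_{k+1}-u_k]\le C\alpha_ku_k^{-1/4}$. By Taylor's formula, $X_k=u_{k+1}^{5/4}-u_k^{5/4}$ is $O_*(\alpha_ku_k^{1/4})$ and satisfies $\E_kX_k\le C\alpha_k$. Hence $u_k^{5/4}=O(t_k)$ w.p.1, which is (i).

(ii) Take $X_k=u_k\delta_k=O_*(\alpha_ku_k^{1/4})$. By (\ref{e:delta}) and (M1), w.p.1
\begin{equation}\label{e:vir}
\sum_{k\le K}u_k\delta_k=\sum_{k\le K}\frac{\alpha_k\lambda_kc_k^2}{4\epsilon}\big(g_i(\theta_k)+O(\bs_k)\big)+o(t_K).
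\end{equation}
Consider a path on which (\ref{e:var}) and (\ref{e:vir}) hold for every coordinate, $\bs_k\to0$, and the mean converges to $x^*$. Summation by parts and (\ref{e:var}) give
\begin{align*}
\sum_{k\le K}u_k(\mu_{k+1}-\mu_k)&=u_{K+1}(\mu_{K+1}-x_i^*)-u_0(\mu_0-x_i^*)-\sum_{k\le K}(\mu_{k+1}-x_i^*)(u_{k+1}-u_k)\\
&=o(t_K).
\end{align*}
Let $\ell_k=\mu_k+\delta_k-\mu_{k+1}$ be the amount clipped, and let $\bar g_K=t_K^{-1}\sum_{k\le K}\alpha_kg(\theta_k)$. The factor $\lambda_kc_k^2$ has a positive limit, and $g$ is bounded. So there is $C_i>0$ with
\[
\bar g_{K,i}=\frac{C_i}{t_K}\sum_{k\le K}u_k\ell_k+o(1).
\]
For large $k$ we have $\ell_k=0$ if $|x_i^*|<b$, and $x_i^*\ell_k\ge0$ if $|x_i^*|=b$. Every limit point of the bounded sequence $\bar g_K$ therefore lies in $N_\X(x^*)$. By (G) and convexity, it also lies in $\partial H(x^*)$. Thus $x^*\in\St$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{l:ascent}}]
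Differentiation of the exponential family gives
\[
\nabla F=E_\theta[(H-F)(T-\eta)],\qquad\nabla^2F=E_\theta[(H-F)(T-\eta)(T-\eta)^T]=O(\bs^3).
\]
By (\ref{e:T}) and integration by parts, $\nabla_{\vt_i}F=\sigma_i^2g_i\tau_i+O(\sigma_i^3)$. Since $\theta'-\theta=O_*(\bs)$, Taylor's formula gives
\[
F(\theta')-F(\theta)=\sum_i\nabla_{\vt_i}F\cdot(\Delta_i-\zeta_i)+O_*(\bs^5),
\]
which is $O_*(\bs^3)$. By (\ref{e:form}) and (\ref{e:stein}), $\E\Delta_i=\beta\lambda\sigma_i^2g_i\tau_i+O(\bs^3)$. Hence
$\nabla_{\vt_i}F\cdot\E\Delta_i=h_ig_i^2+O(\bs^5)$.

It remains to treat $\zeta_i$. We may assume that $\bs$ is below a fixed small constant, since otherwise the inequality holds with a larger $C$. The contribution of $\mathcal E_i^c$ is $O_*(\bs^5)$ by (\ref{e:bad}). Suppose that $\mathcal E_i$ occurs and $\zeta_i\ne0$, say with $\mu_i'=b$. Then $\zeta_i$ is a positive multiple of $(1,2b)$, and $b-\mu_i\le C\sigma_i^2$. For small $\bs$ we have $\tau_i\cdot(1,2b)\ge1$, and Assumption~\ref{a:weak}(ii) gives $g_i\le-a_0/2$. Thus
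\[
\nabla_{\vt_i}F\cdot(1,2b)\le-a_0\sigma_i^2/2+O(\sigma_i^3)\le0,
\]
so $-\nabla_{\vt_i}F\cdot\zeta_i\ge0$. The case $\mu_i'=-b$ is symmetric.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{l:crit}}]
Let $\mathcal J$ be a compact interval with rational endpoints that is disjoint from $Z$. Let $\chi$ be smooth, positive in the interior of $\mathcal J$, and zero elsewhere. Put $\varphi(y)=\int_{-\infty}^y\chi^2$. Then $|\varphi''|\le C\chi$ and $\varphi'''$ is bounded. On the stated event, Taylor's formula gives, for large $k$,
\[
\E_k[\varphi(Y_{k+1})]-\varphi(Y_k)\ge a\chi(Y_k)^2k^{-4/5}-C\chi(Y_k)k^{-1}-Ck^{-3/2}\ge-C'k^{-6/5},
\]
where the last step minimizes over the value of $\chi(Y_k)$. By (M2), $\varphi(Y_k)$ converges w.p.1 on this event, simultaneously for all such $\mathcal J$. If $\liminf Y_k<\limsup Y_k$, then some such $\mathcal J$ of positive length lies strictly between the two. In that case $\varphi(Y_k)$ equals each of $0$ and $\int\chi^2>0$ infinitely often, a contradiction.
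\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{t:main}}]
(i) The lower bound is Theorem~\ref{t:prem}(i). For the upper bound, let
\[
\Phi=\Big(\sum_iu_i^{-1}\Big)^{-1}.
\]
Then $n^{-1}\min_iu_i\le\Phi\le\min_iu_i$, so $\Phi$ is comparable to $\bs^{-4}$.

\emph{Step 1: drift.} The partial derivatives $\partial\Phi/\partial u_i=(\Phi/u_i)^2$ are positive and have sum at most one. The second derivatives are $O(1/\Phi)$. Hence $\Phi'-\Phi=O_*(1)$, and
\[
\E[\Phi'-\Phi]=\sum_i(\Phi/u_i)^2\,\E[u_i'-u_i]+O(\bs^4).
\]
Weak concavity gives $\partial^2_{\mu_i}F\le\Lambda$. Also $(\E d^4)^{1/2}\le C\bs^2$, with $C$ depending only on $H,n$ and $N$. By (\ref{e:form}) and (\ref{e:B}),
\[
\E[u_i'-u_i]\ge\beta\Big(\frac{2\sigma_i^2}{N\epsilon}-C_1\bs^2\Big)-O(\bs^3),
\]
where $C_1>0$ depends only on $H,s,n$ and $N$. For the index that minimizes $u_i$, we have $\Phi/u_i\ge1/n$ and $\sigma_i^2\ge\bs^2/\sqrt{1+4b^2}$. Put
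\[
\epsilon_0=\frac{2}{C_1n^2N\sqrt{1+4b^2}} .
\]
Then $\E[\Phi'-\Phi]\ge\beta C_1(\epsilon_0/\epsilon-1)\bs^2-O(\bs^3)$. So for $\epsilon<\epsilon_0$ there are $a,r_0>0$ such that
\begin{equation}\label{e:drift}
\E[\Phi'-\Phi]\ge a\Phi^{-1/2}\qquad\text{whenever }\Phi\ge r_0 .
\end{equation}

\emph{Step 2: $\Phi_k\to\infty$.} By (\ref{e:drift}), $\E[1/\Phi'-1/\Phi]\le-a\Phi^{-5/2}+C\Phi^{-3}$ for $\Phi\ge r_0$. This is negative after increasing $r_0$. Fix $r\ge r_0$. The process $1/\Phi_k$, stopped when $\Phi_k<r$, is a nonnegative supermartingale. From any state with $\Phi\ge2r$, the probability of ever falling below $r$ is therefore at most $1/2$.

We next show that such a state can always be reached. Since $\sum_j\omega_j=1$, we have $B_i=\sum_j\omega_j(z_i^j)^2-1$, where $\omega_j=O_*(1)$. So there is $z_0>0$, independent of the state, such that $|z|\le z_0$ implies $B_i\le-1/2$ for all $i$. By (\ref{e:form}), every $u_i$ then increases by at least $\beta/2$. After $\lceil4nr/\beta\rceil$ consecutive iterations of this kind, $\Phi\ge2r$.

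It follows that the conditional probability of $\{\liminf_k\Phi_k\ge r\}$, given any finite past, is bounded below by a positive constant. By L\'evy's zero--one law, this event has probability one. Since $r$ is arbitrary, $\Phi_k\to\infty$ w.p.1.

\emph{Step 3: rate.} Let $X_k=\Phi_{k+1}^{3/2}-\Phi_k^{3/2}$. By convexity and (\ref{e:drift}), $\E_kX_k\ge3a/2$ for large $k$. By Theorem~\ref{t:prem}(i), $\E_kX_k^2=O(\Phi_k)=O(k^{4/5})$. Now (M1) with $a_k=k$ gives $\liminf_k\Phi_k^{3/2}/k>0$, that is, $\bs_k=O(k^{-1/6})$.

(ii) Write $F_k=F(\theta_k)$. By (i) and Lemma~\ref{l:ascent}, w.p.1 there are $a,C>0$ such that, for all $k\ge1$,
\begin{equation}\label{e:F}
\E_k[F_{k+1}-F_k]\ge ak^{-4/5}|g(\theta_k)|^2-Ck^{-5/6},\qquad \E_k|F_{k+1}-F_k|^3\le Ck^{-3/2}.
\end{equation}
Let $X_k=k^{4/5}(F_{k+1}-F_k)$. Since $F$ is bounded, summation by parts gives $\sum_{k\le K}X_k=O(K^{4/5})$. Since $\E_kX_k^2=O(k^{3/5})$, (M1) applies with $a_k=k^{9/10}$. Therefore
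\[
a\sum_{k=1}^K|g(\theta_k)|^2\le O(K^{9/10})+C\sum_{k=1}^Kk^{-1/30}=O(K^{29/30}).
\]
By (G) and compactness, for each $r>0$ there is $a_r>0$ such that
\begin{equation}\label{e:away}
|g(\theta)|\ge a_r\qquad\text{whenever }\dist(\mu,\St)\ge r\text{ and }\bs\le a_r .
\end{equation}
This proves (ii).

(iii) We have $F_k-H(\mu_k)=O(\bs_k)\to0$. Let $\mathcal J$ be a compact interval disjoint from $Z=H(\St)$. For large $k$ with $F_k\in\mathcal J$, the mean $\mu_k$ is bounded away from $\St$. By (\ref{e:F}) and (\ref{e:away}), Lemma~\ref{l:crit} applies to $Y_k=F_k$. Hence $F_k$ and $H(\mu_k)$ converge, and by (ii) the limit lies in $H(\St)$. Finally, the Borel--Cantelli lemma gives $|x_k^j-\mu_k|=O(k^{-1/6}\sqrt{\ln k})$ w.p.1, so the sampled values have the same limit.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{t:rate}}]
The set $\St$ is finite and lies in the interior of $\X$. Smoothness gives $g(\theta)=\nabla H(\mu)+O(\bs^2)$ and $\partial_{\mu_i}^2F=\partial_i^2H(\mu)+O(\bs)$.

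\emph{Step 1: all coordinates cool at the same rate.} By (\ref{e:B}) and Lemma~\ref{l:step},
\[
\E_k[u_{k+1,i}-u_{k,i}]=O(\bs_k^2)=O(k^{-1/3}).
\]
The increments are $O_*(1)$, so (M1) with $a_k=k^{2/3}$ gives $u_{k,i}=O(k^{2/3})$. Together with Theorem~\ref{t:main}(i), this shows that w.p.1 the sequences $k^{1/6}\sigma_{k,i}$ and $k^{2/3}h_{k,i}$ are bounded above and away from zero.

\emph{Step 2: the mean converges.} For an integer $m\ge1$, let $H_m=H+|\nabla H|^2/m$. This is a $C^2$ function with $\nabla H_m=(I+\frac2m\nabla^2H)\nabla H$. For large $m$ it satisfies Assumption~\ref{a:weak}(ii) with $a_0/2$ in place of $a_0$. For large $k$, the clipping in Lemma~\ref{l:step} therefore contributes a nonnegative amount to $\nabla H_m(\mu_k)\cdot(\mu_{k+1}-\mu_k)$. By (\ref{e:delta}) and Step~1, on almost every path and for sufficiently large $m$ there is $a>0$ such that, for large $k$,
\begin{align*}
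\E_k[H_m(\mu_{k+1})]-H_m(\mu_k)&\ge\nabla H_m(\mu_k)^T\diag(h_{k,i})\nabla H(\mu_k)-Ck^{-5/6}\\
&\ge ak^{-2/3}|\nabla H(\mu_k)|^2-Ck^{-5/6}.
\end{align*}
Apply Lemma~\ref{l:crit} to each of the countably many sequences $H_m(\mu_k)$, with $Z=H(\St)=H_m(\St)$. It shows that w.p.1 $H_m(\mu_k)$ converges for all large $m$. Since $H(\mu_k)$ converges, so does $|\nabla H(\mu_k)|$, and its limit is zero by Theorem~\ref{t:main}(ii). The set $\St$ is finite and $\mu_{k+1}-\mu_k\to0$ w.p.1, so $\mu_k$ converges to a point of $\St$.

\emph{Step 3: the exact variance.} Fix $x^*\in\St$ such that $\{\mu_k\to x^*\}$ has positive probability, and work on this event. Since $d\le C\bs|z|(|\nabla H(\mu)|+\bs|z|)$, we have $(\E d^4)^{1/2}=o(\bs^2)$. Lemma~\ref{l:step} gives $\E R_i=\beta^2c_i\sigma_i^2/N+o(\sigma_i^2)$. By (\ref{e:form}), (\ref{e:B}) and (\ref{e:v}),
\[
\E[u_i'-u_i]=\sigma_i^2\Big(\beta\lambda J_{ii}+\frac{2\beta c_i}{N\epsilon}+\frac{\beta^2c_i}N+o(1)\Big)=\sigma_i^2\Big(\frac{c_i^*v_i}6+o(1)\Big).
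\]
Since $u_i^{1/2}\sigma_i^2=\sqrt{c_i}/2$, the conditional mean of the increment of $u_i^{3/2}$ tends to $(c_i^*)^{3/2}v_i/8$. Its conditional second moment is $O(k^{2/3})$. By (M1), $u_{k,i}^{3/2}/k\to(c_i^*)^{3/2}v_i/8$, which is equivalent to $\sigma_{k,i}^{-6}/k\to v_i$. Step~1 shows that $v_i>0$.

\emph{Step 4: a recursion for the mean.} On the same event, clipping is impossible for large $k$, and $k^{2/3}\diag(h_{k,i})\to P$. By (\ref{e:A}), (\ref{e:B}) and (\ref{e:delta}),
\[
\E_k[\mu_{k+1}-\mu_k]=\diag(h_{k,i})\nabla H(\mu_k)+o(k^{-5/6}).
\]
Hence $\xi_k=\mu_k-x^*$ satisfies
\begin{equation}\label{e:rec}
\xi_{k+1}=(I-k^{-2/3}G_k)\xi_k+k^{-1/2}\Psi_kW_k+k^{-5/6}T_k,
\end{equation}
where $G_k,\Psi_k,T_k$ are determined by $\theta_k$, and
\[
G_k\to PJ,\qquad\Psi_k=\diag(k^{1/2}\sigma_{k,i}^3)\to\diag(v_i^{-1/2}),\qquad T_k\to0 .
\]
The noise is $W_{k,i}=\sigma_{k,i}^{-3}(\mu_{k+1,i}-\E_k\mu_{k+1,i})$. It has conditional mean zero and is $O_*(1)$ in every state. For large $k$ it equals $\beta c_i\bar z_i+O_*(\bs)$, so
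\[
\E_k[W_kW_k^T]\to\frac{\beta^2}N\diag\big((c_i^*)^2\big),\qquad\Psi_k\E_k[W_kW_k^T]\Psi_k\to\Gamma .
\]

\emph{Step 5: the limit is a local maximizer.} Suppose that $x^*$ is not one. The matrix $PJ$ is similar to $P^{1/2}JP^{1/2}$. So it is diagonalizable with real nonzero eigenvalues $\nu_l$, at least one of which is negative. Let $\xi^{(l)}$ be the coordinates of $\xi$ in an eigenbasis, and define a symmetric matrix $Q$ by
\[
\xi^TQ\xi=L\sum_{\nu_l<0}(\xi^{(l)})^2-\sum_{\nu_l>0}(\xi^{(l)})^2 .
\]
Since $\Gamma$ is positive definite, we can choose $L>0$ so large that $\operatorname{tr}(Q\Gamma)>0$. Also, $-2\xi^TQPJ\xi\ge a|\xi|^2$ for some $a>0$. Using (\ref{e:rec}) and $2k^{-5/6}|\xi|\le k^{-2/3}|\xi|^2+k^{-1}$, we obtain
\[
\E_k[\xi_{k+1}^TQ\xi_{k+1}]-\xi_k^TQ\xi_k\ge(a-o(1))k^{-2/3}|\xi_k|^2+\frac{\operatorname{tr}(Q\Gamma)-o(1)}k .
\]
On an event of positive probability, the conditional drifts of the bounded sequence $\xi_k^TQ\xi_k$ are thus eventually positive and have infinite sum. This contradicts (M2).

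\emph{Step 6: asymptotic normality.} We use the following special case of Theorem~2.2 of Fabian \cite{fabian}, the theorem also used in \cite{zhouhu}. Suppose that a recursion of the form (\ref{e:rec}) has centered noise with uniformly bounded conditional fourth moments. Suppose that w.p.1 $G_k\to G$, $\Psi_k\to\Psi$, $T_k\to0$ and $\E_k[W_kW_k^T]\to\Sigma$, with deterministic limits and $G$ symmetric positive definite. Then $k^{1/6}\xi_k$ is asymptotically centered normal, and its covariance $M$ solves $GM+MG=\Psi\Sigma\Psi^T$.

If $x^*$ is the only local maximizer, the limits in Step~4 hold w.p.1. The theorem then applies to $P^{-1/2}\xi_k$, for which $G=P^{1/2}JP^{1/2}$. Transforming back gives $PJM+MJP=\Gamma$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{p:zero}}]
(i) Let $\tilde T(z)=(z_l,z_l^2-1)_{l\le n}$, let $\tilde V$ be the sample covariance of the $\tilde T(z^j)$, and write
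\[
(a_l,\tilde a_l)_{l\le n}=\tilde V^{-1}\sum_jw_j\tilde T(z^j).
\]
By (\ref{e:T}), $T-\eta$ is an invertible linear image of $\tilde T$. Hence
$\widehat D^T(T(x)-\eta)=\sum_l\big(a_lz_l+\tilde a_l(z_l^2-1)\big)$, where $z_l=(x_l-\mu_l)/\sigma_l$. Fix a coordinate $i$. Comparing coefficients gives
\begin{equation}\label{e:undamped}
\vt_i+\Delta_i=(1-2\alpha\tilde a_i)\vt_i+(\alpha a_i/\sigma_i,\,0).
\end{equation}

Consider first the weights $w_j=1/N$. Choose a sample with all $z_i^j\in\{-2,2\}$ for which the $2n-1$ statistics other than $z_i^2-1$ have an invertible sample covariance. This is possible because these statistics and the constant function are linearly independent on $\{z_i=\pm2\}$. Since $N\ge2n+1$, arbitrarily small perturbations of the sample make $\tilde V$ invertible. By block inversion, $\tilde a_i$ is a ratio whose denominator is the Schur complement for the statistic $z_i^2-1$. As the perturbation vanishes, the numerator tends to $3$ and the denominator tends to zero from above. So some sample has $\tilde a_i>1/\alpha$.

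By continuity and (\ref{e:w}), there is a nonempty open set $U$ of arrays $z$ on which $1/\alpha\le\tilde a_i\le C$ and $|a_i|\le C$ whenever $\bs$ is small enough. The sampled array lies in $U$ infinitely often w.p.1.

Suppose that $\bs_k\to0$ and $\mu_k$ converges. Then $\vt_i$ and $\vt_i'$ tend to infinity with the same limiting direction. Along the iterations with $z\in U$, (\ref{e:undamped}) shows that $\vt_i+\Delta_i$ has the opposite limiting direction. For large $k$, its distance from $\vt_i'$ is therefore at least $|\vt_i+\Delta_i|+|\vt_i'|/2$. This eventually exceeds its distance from the feasible point $(0,-q_0)$, which contradicts the definition of the projection.

(ii) Let $E^H$ denote expectation under the sampling distribution reweighted by $e^H$. Equation (\ref{e:ode}) is equivalent to $\dot\eta=E^H[T(X)]-\eta$, that is,
\[
\dot\mu_i=E^H[X_i-\mu_i],\qquad\frac{d}{dt}\sigma_i^2=E^H[(X_i-\mu_i)^2]-\sigma_i^2 .
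\]
By symmetry, the two coordinates keep a common mean $m$ and a common standard deviation $\varsigma$. While $|m|\le b$, replacing $H$ everywhere by $x_1+x_2-|x_1-x_2|$ changes these equations by $O(\varsigma^4)$.

The variables $Y=X_1+X_2-2m$ and $W=X_1-X_2$ are independent $\mathcal N(0,2\varsigma^2)$. After this replacement they remain independent under the reweighting. The law of $Y$ becomes $\mathcal N(2\varsigma^2,2\varsigma^2)$. The law of $W$ stays symmetric, with second moment
\[
2\varsigma^2-\mathrm{Cov}_\theta(W^2,|W|)+O(\varsigma^4)=2\varsigma^2-4\varsigma^3/\sqrt\pi+O(\varsigma^4).
\]
Since $X_1-m=(Y+W)/2$, we obtain
\[
\dot m=\varsigma^2+O(\varsigma^4),\qquad\dot\varsigma=-\frac{\varsigma^2}{2\sqrt\pi}+O(\varsigma^3).
\]
For small $\varsigma_0$, it follows that $\varsigma$ decreases to zero and $dm/d\varsigma=-2\sqrt\pi+O(\varsigma)$. In particular, $m$ stays inside $(-b,b)$ and has the stated limit.
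\end{proof}

\begin{thebibliography}{99}\small
\bibitem{andrieu} C. Andrieu, N. Chopin, E. Fincato, and M. Gerber. Gradient-free optimization via integration. arXiv:2408.00888.
\bibitem{arora} S. Arora, Z. Li, and K. Lyu. Theoretical analysis of auto rate-tuning by batch normalization. In \emph{ICLR}, 2019.
\bibitem{bolte} J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota. Clarke subgradients of stratifiable functions. \emph{SIAM Journal on Optimization}, 18, 2007.
\bibitem{clarke} F. H. Clarke. \emph{Optimization and Nonsmooth Analysis}. Wiley, 1983.
\bibitem{costa} A. Costa, O. D. Jones, and D. Kroese. Convergence properties of the cross-entropy method for discrete optimization. \emph{Operations Research Letters}, 35, 2007.
\bibitem{diouane} Y. Diouane, S. Gratton, and L. N. Vicente. Globally convergent evolution strategies. \emph{Mathematical Programming}, 152, 2015.
\bibitem{fabian} V. Fabian. On asymptotic normality in stochastic approximation. \emph{Annals of Mathematical Statistics}, 39, 1968.
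\bibitem{fazlyab} M. Fazlyab, S. Sharifi, and J. Wang. Model predictive path integral control as preconditioned gradient descent. arXiv:2603.24489.
\bibitem{glasmachers} T. Glasmachers. Global convergence of the (1+1) evolution strategy to a critical point. \emph{Evolutionary Computation}, 28, 2020.
\bibitem{hall} P. Hall and C. C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.
\bibitem{kimura} R. Kimura and Y. Akimoto. Beyond IGO-flow: toward convergence analysis of IGO in continuous spaces. arXiv:2606.17523.
\bibitem{lamperti} J. Lamperti. Criteria for the recurrence or transience of stochastic process. I. \emph{Journal of Mathematical Analysis and Applications}, 1, 1960.
\bibitem{mei} J. Mei, B. Dai, A. Agarwal, S. Vaswani, A. Raj, C. Szepesv\'ari, and D. Schuurmans. Small steps no more: global convergence of stochastic gradient bandits for arbitrary learning rates. In \emph{NeurIPS}, 2024.
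\bibitem{ollivier} Y. Ollivier, L. Arnold, A. Auger, and N. Hansen. Information-geometric optimization algorithms: a unifying picture via invariance principles. \emph{Journal of Machine Learning Research}, 18, 2017.
\bibitem{robbins} H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}. Academic Press, 1971.
\bibitem{rubinstein} R. Y. Rubinstein. The cross-entropy method for combinatorial and continuous optimization. \emph{Methodology and Computing in Applied Probability}, 1, 1999.
\bibitem{perspective} A stochastic optimization perspective on evolution strategies. arXiv:2612.39859.
\bibitem{toure} C. Tour\'e, A. Auger, and N. Hansen. Global linear convergence of evolution strategies with recombination on scaling-invariant functions. \emph{Journal of Global Optimization}, 86, 2023.
\bibitem{zhoubhat} E. Zhou and S. Bhatnagar. Gradient-based adaptive stochastic search for simulation optimization over continuous space. \emph{INFORMS Journal on Computing}, 30, 2018.
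\bibitem{zhouhu} E. Zhou and J. Hu. Gradient-based adaptive stochastic search for non-differentiable optimization. arXiv:1301.1333.
\end{thebibliography}

\end{document}
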